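\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\lbr}{\underline{\mathrm{BR}}}
\newcommand{\ubr}{\overline{\mathrm{BR}}}
\newcommand{\lb}{\underline{\mathbf{b}}}
\newcommand{\ub}{\overline{\mathbf{b}}}

\title{Weight Functions with Unique Equilibria for Quasi-Proportional Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winners-pay quasi-proportional auction divides a good according to the weights $f(b_i)$ of the bids, and each bid serves as that bidder's unit price. Bax, Li, and Wen proved that a pure-strategy Nash equilibrium exists when $f$ is exponential. We consider every continuous, strictly increasing $f$ with $f(0)=0$, for bidders with linear valuations and complete information. An equilibrium always exists. With three or more bidders, it is unique for all positive values if and only if $f^{-1/2}$ is convex; with two bidders, the condition is strict convexity. Under these conditions there is no other mixed or correlated equilibrium, and iterated best responses converge from any positive bids. We also find the supremum of equilibrium revenue over all weight functions when the auctioneer can tune $f$ to the values.
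\end{abstract}

\section{Introduction}

In a quasi-proportional auction \cite{tullock80,kelly97,mirrokni10}, the auctioneer announces a weight function $f$, and $n \geq 2$ bidders submit bids $\bb = (b_1, \ldots, b_n)$. Bidder $i$ receives the share
\be
a_i(\bb) = \frac{f(b_i)}{\sum_j f(b_j)},
\ee
or $\frac{1}{n}$ if all bids are zero. Under the winners-pay rule, a bidder who values the whole good at $v_i > 0$ and bids $b_i \in [0,v_i]$ has utility
\be
u_i(\bb) = (v_i - b_i) a_i(\bb).
\ee
Throughout, a \textit{weight function} is any continuous, strictly increasing $f$ on $[0,\infty)$ with $f(0)=0$. An \textit{equilibrium}, without qualification, is a pure-strategy Nash equilibrium of this complete-information game.

For power weights $f(x)=x^p$, Mirrokni et al.\ \cite{mirrokni10} establish existence and uniqueness of equilibrium when $p \leq 1$. Wen et al.\ \cite{wen15} extend existence to all $p>0$, prove uniqueness when all values but the highest are equal, and leave uniqueness open for $p>1$ and general values. For exponential weights $f(x)=e^{cx}-1$, Bax et al.\ \cite{bax15} prove that some equilibrium lies above certain lower bounds. We show that every weight function has an equilibrium, and we identify exactly which ones guarantee uniqueness. Our main result, Theorem \ref{main}, is that for each fixed $n$,
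\begin{quote}
\textit{the equilibrium is unique for all positive values if and only if $f^{-1/2}$ is convex ($n \geq 3$) or strictly convex ($n=2$) on $(0,\infty)$.}
\end{quote}
For smooth $f$, convexity of $f^{-1/2}$ means $ff'' \leq \frac{3}{2}(f')^2$. This threshold falls between log-concavity, $ff'' \leq (f')^2$, and the condition $ff'' < 2(f')^2$ that \cite{wen15,bax15} use to make best responses unique.

Sufficient conditions for uniqueness are known in several neighboring models: two-player winner-pay contests \cite{yates11}, price competition with attraction demand \cite{gallego06,nocke18}, bidding games with scale-invariant allocations \cite{heymann23}, and procurement with power weights \cite{garimidi26}. Gallego et al.\ \cite{gallego06} also prove linear convergence of best responses in their model. Log-concave weights, which include powers and exponentials, are within reach of those methods. The contribution of Theorem \ref{main} is a condition that goes beyond log-concavity, requires no differentiability, and is necessary as well as sufficient. We borrow three standard ideas: monotone iteration for games with strategic complements \cite{milgrom90,vives90}, the link between convex reciprocal demand and single-peaked profit \cite{caplin91}, and the comparison of shares at different total weights \cite{cornes05,nocke18}.

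Uniqueness matters because an auctioneer who compares weight functions needs to know which bids each one will produce. Our results have four consequences for that comparison:
\begin{enumerate}
\item \textbf{One Prediction.} Under the condition above, there is no other mixed or correlated equilibrium. For exponential weights, the lower bounds of \cite{bax15} therefore hold in every equilibrium, and we add upper bounds.
\item \textbf{Convergence.} Under the same condition, iterated best responses converge from any positive bids. For exponential and power weights, the asymptotic error ratio per round is at most $\frac{1}{2}$. This is the iteration used for the tests in \cite{bax15}.
\item \textbf{Polynomial Weights.} Bax et al.\ propose studying polynomial weights. With nonnegative coefficients, all those of degree at most six have unique equilibria, but $x+x^7$ can have several.
\item \textbf{Optimal Revenue.} For given values $v_1 \geq \ldots \geq v_n$, the supremum of equilibrium revenue over all weight functions is $v_1 - \min_{m \geq 2} \frac{v_1-v_m}{m}$. When $v_2 = \ldots = v_n$, we also find the supremum over the weight functions that guarantee uniqueness.
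\end{enumerate}

\section{Pure-Strategy Nash Equilibria}

This section describes best responses, bounds bids away from zero, proves that an equilibrium exists, and then determines when it is unique. Write $g = f^{-1/2}$, a positive and strictly decreasing function on $(0,\infty)$. Let $s_i = \sum_{j \neq i} f(b_j)$ be the weight that bidder $i$ competes against. We omit subscripts when only one bidder is under discussion, and we compare vectors componentwise.

A bidder with value $v$ who faces weight $s>0$ has the \textit{response curve}
$$ u(x) = u(x;v,s) = (v-x)\frac{f(x)}{f(x)+s}, \qquad x \geq 0. $$
It is continuous, and it is positive exactly on $(0,v)$. So its maximizers, the \textit{best responses}, form a nonempty compact subset of $(0,v)$. By joint continuity, a limit of best responses is a best response whenever $v$ and $s$ converge to positive limits. For a positive vector $\bb$, let $\lbr(\bb)$ and $\ubr(\bb)$ be the vectors of the bidders' least and greatest best responses. We write $\br$ when they agree.

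\begin{theorem} \label{mono}
Let $0<v \leq \hat v$ and $0 < s \leq \hat s$, with $(v,s) \neq (\hat v,\hat s)$. For $0<x<y<v$,
\be \label{eq_ratio}
\frac{u(y;\hat v,\hat s)}{u(x;\hat v,\hat s)} > \frac{u(y;v,s)}{u(x;v,s)}.
\ee
Every best response at $(\hat v,\hat s)$ is at least as large as every best response at $(v,s)$.
\end{theorem}

\begin{proof}
The ratio on the right equals
$$ \frac{f(y)}{f(x)} \cdot \frac{v-y}{v-x} \cdot \frac{f(x)+s}{f(y)+s}, $$
which is strictly increasing in $v$ and in $s$. If $y$ were a best response at $(v,s)$ and some $x<y$ were a best response at $(\hat v,\hat s)$, then the right side of (\ref{eq_ratio}) would be at least one and the left side at most one.
\end{proof}

In particular, $\lbr$ and $\ubr$ are nondecreasing in the bids and in the values. Next we characterize best responses by supporting lines.

\begin{theorem} \label{char}
Let $s>0$ and $0<b<v$. Set $a = \frac{f(b)}{f(b)+s}$ and $D = (1-a)(v-b)$. Then $b$ is a best response if and only if
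\be \label{eq_f}
\forall x>0: \quad \frac{f(b)}{f(x)} \geq 1 - \frac{x-b}{D}.
\ee
If $f$ is differentiable at a best response $b$, then
\be \label{eq_foc}
b = v - \frac{f(b)}{f'(b)} \left( \frac{1}{1-a} \right).
\ee
If $g$ is convex, then the best response is unique, and it equals $b$ if and only if
\be \label{eq_g}
\forall x>0: \quad \frac{g(x)}{g(b)} \geq 1 - \frac{x-b}{2D}.
\ee
\end{theorem}

\begin{proof}
For $x>0$, the difference $u(b)-u(x)$ has the same sign as
$$ \phi(x) = u(b)\left(1+\frac{s}{f(x)}\right) - (v-x). $$
Since $\phi(b)=0$ and $u(b)s/f(b) = D$,
\be \label{eq_phi}
\phi(x) = D\left(\frac{f(b)}{f(x)} - 1\right) + x - b.
\ee
So $\phi \geq 0$ is the same as (\ref{eq_f}), and $\phi'(b)=0$ is the same as (\ref{eq_foc}).

Now let $g$ be convex. Because $g$ is positive and strictly monotone, $1/f = g^2$ is strictly convex, and so is $\phi$. A nonnegative strictly convex function has at most one zero, so the best response is unique. The inequality $t^2 \geq 2t-1$, with $t = g(x)/g(b)$, shows that (\ref{eq_g}) implies (\ref{eq_f}). Conversely, (\ref{eq_f}) gives $g(x) \geq g(b)\sqrt{1-(x-b)/D}$ near $b$, with equality at $b$. So $-g(b)/(2D)$ lies between the left and right derivatives of $g$ at $b$, and convexity gives (\ref{eq_g}).
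\end{proof}

Equation (\ref{eq_foc}) is the first-order condition used in \cite{mirrokni10,wen15,bax15}. It suggests where the exponent $-\frac{1}{2}$ comes from. Suppose $f$ is twice continuously differentiable, $f'>0$, and $ff''<2(f')^2$. Implicit differentiation of $v-b = \frac{f}{f'}\left(1+\frac{f}{s}\right)$ shows that the best response satisfies
\be \label{eq_elastic}
\frac{d \ln f(b)}{d \ln s} = \frac{a}{2 - ff''/(f')^2}.
\ee
With two bidders at an equilibrium, a small change in one bid comes back after two rounds of responses, multiplied by two such factors. The product of their numerators is at most $\frac{1}{4}$, so the change shrinks if both denominators exceed $\frac{1}{2}$. Theorem \ref{main} will give a global argument for any number of bidders.

First we must keep bids away from the discontinuity at $\bb = \mathbf{0}$. A \textit{correlated equilibrium} is a distribution over bid vectors under which no bidder $i$ gains in expectation by replacing $b_i$ with a measurable function of $b_i$. Pure and mixed Nash equilibria are special cases.

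\begin{theorem} \label{floor}
Let $\eta = \frac{1}{4}\min_i v_i$, and let $\epsilon>0$ satisfy $f(\epsilon) < \frac{1}{2} f(\eta)$. Then $\lbr(\epsilon \one) \geq \epsilon \one$. In every correlated equilibrium, all bids exceed $\epsilon$ with probability one.
\end{theorem}

\begin{proof}
If $b \leq \epsilon$ and $s \geq f(\epsilon)$, then
\be \label{eq_floor}
u(\eta) > \frac{3v}{4} \cdot \frac{2f(\epsilon)}{2f(\epsilon)+s} \geq v \frac{f(\epsilon)}{f(\epsilon)+s} \geq u(b).
\ee
This proves the first claim. For the second, consider the deviation that replaces every bid in $[0,\epsilon]$ by $\eta$. In a correlated equilibrium no bidder gains from it, so
$$ G(\bb) = \sum_{i:\, b_i \leq \epsilon} \frac{u_i(\eta,\bb_{-i}) - u_i(\bb)}{v_i} $$
has expectation at most zero. If all bids exceed $\epsilon$, then $G=0$. If some but not all do, then $G>0$ by (\ref{eq_floor}). If none do, then $u_i(\eta,\bb_{-i})/v_i > \frac{3}{4}\cdot\frac{2}{n+1} \geq \frac{1}{n}$ for each $i$, while $\sum_i u_i(\bb)/v_i \leq 1$, so again $G>0$. Hence the last two cases have probability zero.
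\end{proof}

Thus every equilibrium has $0<b_i<v_i$. Its bids are also ordered like the values:
\be \label{eq_order}
v_i \geq v_j \implies b_i \geq b_j.
\ee
Indeed, $b_i<b_j$ would give $s_i>s_j$, contrary to Theorem \ref{mono}. With the lower bound in place, existence follows by the monotone method of Milgrom and Roberts \cite{milgrom90} and Vives \cite{vives90}.

\begin{theorem} \label{exist}
For every weight function and all positive values, there is a least equilibrium $\lb$ and a greatest equilibrium $\ub$. Moreover:
\begin{enumerate}
\item[(a)] For positive $\ww$, $\lbr(\ww) \leq \ww$ implies $\lb \leq \ww$, and $\ubr(\ww) \geq \ww$ implies $\ub \geq \ww$.
\item[(b)] $\lb$ is nondecreasing in the values.
\item[(c)] Every sequence of simultaneous best responses that starts from positive bids has all its limit points between $\lb$ and $\ub$.
\item[(d)] In every correlated equilibrium, $\lb \leq \bb \leq \ub$ with probability one.
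\end{enumerate}
\end{theorem}

\begin{proof}
Take $\epsilon$ as in Theorem \ref{floor}. The iterates of $\lbr$ from $\epsilon\one$ are nondecreasing and bounded, so they converge to an equilibrium $\lb$. If $\ww \geq \epsilon \one$ and $\lbr(\ww) \leq \ww$, then by induction every iterate is at most $\ww$. Every equilibrium is such a $\ww$, so $\lb$ is the least equilibrium. In particular, it does not depend on $\epsilon$, which we may take as small as we like.

Similarly, the iterates of $\ubr$ from $\vv = (v_1,\ldots,v_n)$ are nonincreasing, and they stay above every positive $\ww$ with $\ubr(\ww) \geq \ww$, including every equilibrium. Their limit is the greatest equilibrium $\ub$. This proves (a).

For (b), apply (a) with $\ww$ equal to the least equilibrium for the larger values. For (c), the first bid vector lies between $\epsilon\one$ and $\vv$ for small $\epsilon$, so the sequence stays between the two sequences of iterates.

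For (d), let $w_i$ be the essential infimum of $b_i$. By Theorem \ref{floor}, $\ww$ is positive. Let $z = \lbr_i(\ww)$. Bidder $i$ strictly prefers $z$ to every smaller bid against $\ww$, and so also against every $\bb \geq \ww$, by (\ref{eq_ratio}). Replacing $b_i$ by $\max(b_i,z)$ is therefore profitable unless $b_i \geq z$ almost surely. So $\lbr(\ww) \leq \ww$, and (a) gives $\lb \leq \ww$. The same argument with essential suprema, $z = \ubr_i(\ww)$, and the deviation $\min(b_i,z)$ gives the upper bound.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{main}
Fix $n \geq 2$ and a weight function $f$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all positive values $v_1, \ldots, v_n$, there is exactly one equilibrium.
\item[(ii)] $g = f^{-1/2}$ is convex on $(0,\infty)$, and strictly convex if $n=2$.
\end{enumerate}
When they hold, the equilibrium $\bb^*$ is the only correlated equilibrium, and the iteration $\bb^{t+1} = \br(\bb^t)$ converges to $\bb^*$ from any positive bids.
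\end{theorem}

\begin{proof}
The last sentence follows from (i) and Theorem \ref{exist}.

\medskip
\noindent \textit{(ii) implies (i).} Suppose $\bb = \lb$ and $\hat\bb = \ub$ differ. Let $a_i$ and $\hat a_i$ be their shares, let $S < \hat S$ be their total weights, and let $\lambda = (\hat S/S)^{1/2} > 1$. By (\ref{eq_g}), the line
$$ L_i(x) = g(b_i)\left(1 - \frac{x-b_i}{2(1-a_i)(v_i-b_i)}\right) $$
supports $g$ at $b_i$. Since $g(b_i) = (a_i S)^{-1/2}$,
\be \label{eq_psi}
L_i(v_i) = g(b_i)\left(1-\frac{1}{2(1-a_i)}\right) = \frac{\psi(a_i)}{2\sqrt{S}},
\ee
where
$$ \psi(a) = \frac{1-2a}{\sqrt{a}\,(1-a)}. $$
Define $\hat L_i$ from $\hat\bb$ in the same way.

We claim that $\hat L_i(v_i) \geq L_i(v_i)$, strictly if $g$ is strictly convex. If $\hat b_i = b_i$, then $\hat a_i < a_i$, and the middle expression in (\ref{eq_psi}) gives strict inequality. If $\hat b_i > b_i$, then the affine function $\hat L_i - L_i$ is nonpositive at $b_i$ and nonnegative at $\hat b_i$, so it is nonnegative at $v_i > \hat b_i$. Strict convexity makes these inequalities strict. Hence
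\be \label{eq_key}
\forall i: \quad \psi(\hat a_i) \geq \lambda \psi(a_i),
\ee
with strict inequality if $n=2$.

The function $\psi$ is positive below $\frac{1}{2}$, zero at $\frac{1}{2}$, and negative above $\frac{1}{2}$. On $(0,\frac{1}{2})$,
$$ E(a) = -\frac{a\psi'(a)}{\psi(a)} = \frac{1}{2} + \frac{a}{(1-2a)(1-a)} $$
is positive and increasing. In particular, $\psi$ is strictly decreasing there. So by (\ref{eq_key}), $a_i<\frac{1}{2}$ implies $\hat a_i < a_i$. Also, $a_i = \frac{1}{2}$ implies $\hat a_i \leq a_i$, strictly if $n=2$.

Suppose first that no $a_i$ exceeds $\frac{1}{2}$. Then no share rises. At least one falls, because either $n=2$ or some $a_i$ is below $\frac{1}{2}$. This contradicts $\sum_i \hat a_i = \sum_i a_i$.

Suppose instead that one share exceeds $\frac{1}{2}$, say $a_1 = 1-r$ with $r<\frac{1}{2}$. All the other shares fall, so $\hat a_1 = 1-\theta r$ for some $\theta \in (0,1)$. The other shares total $r$ at $\bb$ and $\theta r$ at $\hat\bb$, so some $j \neq 1$ has $\hat a_j \geq \theta a_j$. The quantity
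$$ \ln \frac{\psi(\theta a)}{\psi(a)} = \int_\theta^1 E(ta)\,\frac{dt}{t} $$
is increasing in $a$ on $(0,\frac{1}{2})$, and $a_j \leq r$. So (\ref{eq_key}) for bidder $j$ gives
$$ \lambda \leq \frac{\psi(\hat a_j)}{\psi(a_j)} \leq \frac{\psi(\theta a_j)}{\psi(a_j)} \leq \frac{\psi(\theta r)}{\psi(r)}. $$
For bidder 1, divide (\ref{eq_key}) by the negative number $\psi(1-r)$, and use the identity $\psi(1-a) = -\psi(a)\sqrt{(1-a)/a}$:
$$ \lambda \geq \frac{\psi(1-\theta r)}{\psi(1-r)} = \frac{\psi(\theta r)}{\psi(r)} \sqrt{\frac{1-\theta r}{\theta(1-r)}} > \frac{\psi(\theta r)}{\psi(r)}. $$
The two bounds on $\lambda$ contradict each other. So $\lb = \ub$.

\medskip
\noindent \textit{(i) implies (ii).} For $v,\delta>0$, give the first two bidders value $v$ and any remaining bidders value $\delta$. By (\ref{eq_order}), the first two have a common equilibrium bid $B_\delta(v) < v$. It is nondecreasing in $v$ by Theorem \ref{exist}(b). It is also continuous. To see this, let $v$ converge to a positive limit. The equilibria stay bounded, and they stay away from zero by Theorem \ref{floor}. So each of their limit points is an equilibrium for the limiting values, and there is only one.

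Fix $b>0$. If $B_\delta(v) \leq b$, then (\ref{eq_f}) at $x=2b$, together with $a_1 \leq \frac{1}{2}$, gives
$$ \frac{v-b}{2}\left(1-\frac{f(b)}{f(2b)}\right) \leq 2b. $$
So $v$ is at most a constant $M(b)$ that does not depend on $\delta$. By the intermediate value theorem, we can choose $V_\delta(b) \in (b, M(b)]$ with $B_\delta(V_\delta(b)) = b$. Since $B_\delta$ is nondecreasing, $V_\delta$ is strictly increasing.

If $n=2$, then $\delta$ plays no role, and we set $V = V_\delta$. If $n \geq 3$, set $V(b) = \limsup_{\delta \to 0} V_\delta(b)$, which is finite and nondecreasing in $b$. When the first two bidders bid $b$ and the rest bid at most $\delta$, bidder 1's share tends to $\frac{1}{2}$ as $\delta \to 0$. Passing to the limit in (\ref{eq_f}) along a sequence that attains the limit superior, we have in either case
$$ \forall b,x>0: \quad (V(b)-b)\left(1-\frac{f(b)}{f(x)}\right) \leq 2(x-b). $$
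Taking $x<b$ shows that $V(b)>b$. The inequality then says that $1/f$ has a supporting line of slope $-2/\big(f(b)(V(b)-b)\big)$ at every $b$. So $1/f$ is convex, $\ln g = \frac{1}{2}\ln(1/f)$ is locally Lipschitz, and
$$ (\ln g)'(x) = -\frac{1}{V(x)-x} \quad \text{for almost every } x. $$

Fix $b$ again. Almost everywhere on $(0,V(b))$,
$$ \frac{d}{dx} \ln \frac{g(x)}{V(b)-x} = \frac{1}{V(b)-x} - \frac{1}{V(x)-x}. $$
Since $V$ is nondecreasing, this is nonpositive for $x<b$ and nonnegative for $x>b$. Integrating,
$$ g(x) \geq g(b)\,\frac{V(b)-x}{V(b)-b}. $$
The same inequality holds strictly for $x \geq V(b)$, since $g>0$. So $g$ has a supporting line at every point, and it is convex. If $n=2$, then $V$ is strictly increasing, so the inequality is strict for all $x \neq b$, and $g$ is strictly convex.
\end{proof}

The condition is easy to check for familiar families.

\begin{corollary} \label{examples}
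The equilibrium is unique for all $n$ and all positive values if the weight function is
\begin{enumerate}
\item[(a)] log-concave, as are $x^p$ and $e^{cx}-1$ for all $p,c>0$;
\item[(b)] $e^{cx^q}-1$, for any $c,q>0$; or
\item[(c)] a polynomial of degree at most six with nonnegative coefficients.
\end{enumerate}
For $f(x)=x+x^7$ and every $n$, some values have more than one equilibrium. With $n=2$ and $v_1=v_2=\frac{3}{2}$, there are at least three.
\end{corollary}

\begin{proof}
In (a), $g$ is the exponential of the convex, strictly monotone function $-\frac{1}{2}\ln f$, so it is strictly convex. For the rest, use
$$ g'' = \tfrac{1}{4} f^{-5/2}\left(3(f')^2 - 2ff''\right). $$
In (b), let $y=cx^q$. Then
$$ \frac{ff''}{(f')^2} = (1-e^{-y})\left(1+\frac{q-1}{qy}\right) < (1-e^{-y})\left(1+\frac{1}{y}\right) < \frac{3}{2}. $$
The last step is immediate for $y \geq 2$, and it follows from $1-e^{-y} \leq \frac{2y}{2+y}$ for $y<2$.

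In (c), comparing coefficients gives $x^2f'' \leq 6(xf'-f)$. So
$$ x^2\left(3(f')^2-2ff''\right) \geq 3(xf'-2f)^2. $$
The right side has finitely many zeros, so $g$ is strictly convex, unless $f$ is a multiple of $x^2$. That case is covered by (a).

For $f(x)=x+x^7$, let $y=x^6$. Then $3(f')^2-2ff'' = 3-42y+63y^2$ is negative at $y=\frac{1}{3}$, so $g$ is not convex. However, $2(f')^2-ff'' = 2-14y+56y^2>0$, so $1/f$ is convex and (\ref{eq_foc}) implies (\ref{eq_f}). Thus $(b,b)$ is an equilibrium for two bidders with value $\frac{3}{2}$ whenever
$$ b\,\frac{3+9b^6}{1+7b^6} = \frac{3}{2}. $$
The left side is below $\frac{3}{2}$ at $b=\frac{1}{2}$, above at $\frac{2}{3}$, below at $\frac{9}{10}$, and equal at $1$.
\end{proof}

For exponential weights, we obtain a two-sided form of Theorem 2.4 of \cite{bax15}, and we locate every bid to within $\frac{2}{c}$.

\begin{corollary} \label{expo}
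Let $f(x)=e^{cx}-1$ and $v_1 \geq \ldots \geq v_n$, and let $\bb^*$ be the unique equilibrium. If a positive vector $\ww$ satisfies
\be \label{eq_w}
\forall i: \quad w_i \leq v_i - \frac{1-e^{-cw_i}}{c\,(1-a_i(\ww))},
\ee
then $\bb^* \geq \ww$. If it satisfies all the reverse inequalities, then $\bb^* \leq \ww$. Also,
$$ \br_1(\vv) - \frac{2}{c} \leq b_1^* \leq \br_1(\vv), \qquad \forall i \geq 2: \; v_i - \frac{i}{(i-1)c} < b_i^* < v_i. $$
\end{corollary}

\begin{proof}
If $w_i<v_i$, take $\phi$ from (\ref{eq_phi}) for the bid $w_i$ against $\ww$. It is strictly convex, zero at $w_i$, and nonpositive at the best response. Inequality (\ref{eq_w}) says $\phi'(w_i) \leq 0$, so $\br_i(\ww) \geq w_i$. Likewise, the reverse inequality gives $\br_i(\ww) \leq w_i$, which is automatic if $w_i \geq v_i$. Now apply Theorem \ref{exist}(a).

For $i \geq 2$, (\ref{eq_order}) gives $a_i \leq \frac{1}{i}$, and the bound on $b_i^*$ follows from (\ref{eq_foc}). By (\ref{eq_foc}) and concavity of $\ln f$, we also have $\ln f(v_i) - \ln f(b_i^*) \leq \frac{1}{1-a_i} \leq 2$. So $F = \sum_{i \geq 2} f(v_i)$ is at most $e^2 s_1$. Let $z = \br_1(\vv)$, which is at least $b_1^*$ by Theorem \ref{mono}. Write (\ref{eq_foc}) as $1+f(b)/s = (v_1-b)f'(b)/f(b)$. The right side decreases in $b$, so $f(z)/F \leq f(b_1^*)/s_1$. Since $f'/f \geq c$,
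$$ e^{c(z-b_1^*)} \leq \frac{f(z)}{f(b_1^*)} \leq \frac{F}{s_1} \leq e^2, $$
which gives the bound on $b_1^*$.
\end{proof}

Any uniform slack in the convexity condition gives a convergence rate that is independent of $n$ and the values.

\begin{corollary} \label{rate}
Let $f$ be twice continuously differentiable on $(0,\infty)$, with $f'>0$ and $ff'' \leq (2-\kappa)(f')^2$ for some $\kappa>\frac{1}{2}$. From any positive bids, the iterates $\bb^{t+1}=\br(\bb^t)$ satisfy
$$ \limsup_{t \to \infty} \|\bb^t-\bb^*\|^{1/t} \leq \frac{1}{2\kappa}. $$
Exponential and power weights allow $\kappa=1$.
\end{corollary}

\begin{proof}
The iterates converge by Theorem \ref{main}. Use the coordinates $\ln f(b_i)$, and let $J$ be the Jacobian of $\br$ at $\bb^*$. Its diagonal is zero, and (\ref{eq_elastic}) gives $0 \leq J_{ij} \leq \frac{a_i}{\kappa}\cdot\frac{a_j}{1-a_i}$ for $j \neq i$. So row $i$ of $J$ sums to at most $a_i/\kappa$, and row $i$ of $J^2$ sums to at most $\max_{j \neq i} a_ia_j/\kappa^2 \leq 1/(4\kappa^2)$. Near $\bb^*$, two rounds therefore multiply the error in the maximum norm by at most $1/(4\kappa^2)+o(1)$. The change of coordinates affects errors near $\bb^*$ only by bounded factors.
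\end{proof}

\section{Revenue}

This section compares weight functions by their equilibrium revenue $R = \sum_i a_i b_i$. The tests in \cite{bax15} fix the values and search numerically for the best exponential and the best power. We also let $f$ depend on the values, so the results are benchmarks for that kind of search and are not prior-free guarantees as in \cite{mirrokni10,nguyen10}. Let $v_1 \geq \ldots \geq v_n$ and $k=n-1$. By (\ref{eq_order}), $b_1 \geq \ldots \geq b_n$ at every equilibrium. All equilibrium utilities are positive, so
\be \label{eq_rev}
R = \sum_i a_iv_i - \sum_i u_i < v_1 - u_1.
\ee
We begin with unrestricted weight functions. The upper bound adds up adjacent incentive constraints, as is usual in optimal auction design \cite{myerson81}.

\begin{theorem} \label{revall}
Let
$$ d = \min_{2 \leq m \leq n} \frac{v_1-v_m}{m}. $$
Every equilibrium of every weight function has $R<v_1-d$. For each $\epsilon>0$, there is a weight function whose equilibria all have $R>v_1-d-\epsilon$.
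\end{theorem}

\begin{proof}
At an equilibrium, write $f_j=f(b_j)$, and set $b_{n+1}=f_{n+1}=0$. Bidder $j \geq 2$ does not gain by bidding $b_{j+1}$. That change does not increase the denominator of their share, so $(v_j-b_j)f_j \geq (v_j-b_{j+1})f_{j+1}$. Equivalently,
$$ b_jf_j - b_{j+1}f_{j+1} \leq v_j(f_j-f_{j+1}). $$
Sum over $j \geq 2$, and subtract both sides from $v_1f_2$:
$$ (v_1-b_2)f_2 \geq \sum_{j=2}^n (v_1-v_j)(f_j-f_{j+1}) \geq d\sum_{j=2}^n j(f_j-f_{j+1}) = d(f_2+s_1). $$
So bidder 1 could earn at least $d$ by bidding $b_2$, and (\ref{eq_rev}) gives the upper bound.

If $d=0$, then $v_1=v_2$. Take $f(x)=x^K$. By (\ref{eq_foc}), $b_1 = b_2 \geq v_1/(1+2/K)$. For each fixed $\delta>0$, the total share of bids below $v_1-\delta$ therefore vanishes as $K \to \infty$. So $R \to v_1$.

If $d>0$, let $m$ attain the minimum, and take $0<\delta<\min(v_m,d)$. Set $y=v_m-\delta$ and $z=v_1-d-2\delta$, so that $0<y<z$. For $K \geq 1$, let $f(x)=(x/y)^K$ for $x \leq y$, let $f(x)=(1+\frac{1}{K})(x/z)^K$ for $x \geq z$, and interpolate linearly in between. The following estimates hold at every equilibrium once $K$ is large.

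First, $b_m \geq y$. Otherwise, (\ref{eq_foc}) and $a_m \leq \frac{1}{2}$ would give $\delta < v_m-b_m \leq 2y/K$.

Second, $b_1>z$. Otherwise, all weights would be at most $1+\frac{1}{K}$, and the first $m$ would be at least one. Then $u_1 \leq (d+\frac{\delta}{m})(1+\frac{1}{K})$. But the bid $z+\delta$ would earn at least
$$ (d+\delta)\frac{f(z+\delta)}{f(z+\delta)+2n}, $$
which tends to $d+\delta$ as $K \to \infty$.

Finally, let $\sigma$ be the total share of the bids that are at most $z$. If $b_1 \geq z+\delta$, then $\sigma \leq 2n/f(z+\delta)$. If $z<b_1<z+\delta$, then (\ref{eq_foc}) gives
$$ \sigma \leq 1-a_1 = \frac{b_1}{K(v_1-b_1)} \leq \frac{v_1}{K\delta}. $$
Both bounds vanish as $K \to \infty$, and $R \geq (1-\sigma)z$. Choose $\delta$ small and then $K$ large.
\end{proof}

Next we restrict attention to the weight functions of Theorem \ref{main}. The bound is tight in both scenarios tested in \cite{bax15}.

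\begin{theorem} \label{revunique}
Let
$$ \rho_n = \max_{t \geq 1} \frac{2kt^2(t-1)}{(t^2+k)(t^2+2kt-k)}. $$
If $g$ is convex, then every equilibrium has $R < v_2+\rho_n(v_1-v_2)$. If $v_2=\ldots=v_n$, then weight functions with strictly convex $g$ come arbitrarily close to this bound.
\end{theorem}

\begin{proof}
All bids but the first are below $v_2$, so $R < v_2+a_1(b_1-v_2)$, and we may assume $b_1>v_2$. Define $t>0$ by $a_1 = \frac{t^2}{t^2+k}$. Then $t^2 = kf(b_1)/s_1 \geq f(b_1)/f(v_2)$. By (\ref{eq_g}) at $x=v_2$,
$$ t \geq \frac{g(v_2)}{g(b_1)} \geq 1+\frac{b_1-v_2}{2(1-a_1)(v_1-b_1)}. $$
With $\mu = 2(1-a_1)(t-1)$, this rearranges to $b_1-v_2 \leq \frac{\mu}{1+\mu}(v_1-v_2)$. The product $a_1\frac{\mu}{1+\mu}$ is the fraction that defines $\rho_n$, which proves the bound.

Now let $v_2=\ldots=v_n$. If $v_1=v_2$, use powers as in the previous proof. Otherwise, fix a maximizing $t>1$, with $a_1$ and $\mu$ as above and $a_2 = \frac{1}{t^2+k}$. Take $0<\nu<\mu$ and $0<y<v_2$, and define $z$ by $z-y=\nu(v_1-z)$. We construct $g$ with $g(y)=t$ and $g(z)=1$. By (\ref{eq_g}), the bids $(z,y,\ldots,y)$ form an equilibrium if $g$ is convex and
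$$ g'(y) = -\frac{t}{2(1-a_2)(v_2-y)}, \qquad g'(z) = -\frac{t-1}{\mu(v_1-z)}. $$
The chord from $y$ to $z$ has slope $-\frac{t-1}{\nu(v_1-z)}$. This is less than the required $g'(z)$. It stays bounded as $y \to v_2$, so it exceeds the required $g'(y)$ for $y$ close to $v_2$. Hence there is a strictly convex, decreasing arc on $[y,z]$ with these end values and slopes. Extend it by $t(y/x)^p$ for $x<y$ and by $(z/x)^q$ for $x>z$, choosing $p,q>0$ to match the slopes. Then $g$ is strictly convex, $f=g^{-2}$ with $f(0)=0$ is a weight function, and
$$ R = y + a_1\frac{\nu}{1+\nu}(v_1-y). $$
Let $y \to v_2$ and then $\nu \to \mu$.
\end{proof}

Numerically, $\rho_2 \approx 0.257$ and $\rho_{10} \approx 0.555$. So when the lower values are equal, a weight function that guarantees uniqueness can collect a constant fraction of $v_1$, however weak the competition is. In contrast, for fixed $n$ the fraction collected by exponentials and powers vanishes as $v_1/v_2$ grows.

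\begin{theorem} \label{revold}
If $f$ is convex, then every equilibrium has $R \leq 2\sqrt{kv_1v_2}$. This includes all exponential weights and all polynomial weights with nonnegative coefficients. If $f(x)=x^p$ for any $p>0$, then $R\ln(R/v_2) \leq kv_1/e$.
\end{theorem}

\begin{proof}
Let $x=\sqrt{kv_1v_2} \geq v_2$. The first claim is immediate if $x \geq v_1$. Otherwise, convexity and $f(0)=0$ give $s_1 \leq kf(v_2) \leq kv_2f(x)/x$. Since bidder 1 could bid $x$,
$$ u_1 \geq (v_1-x)\frac{x}{x+kv_2} \geq v_1-x-\frac{kv_1v_2}{x} = v_1-2x. $$
Now apply (\ref{eq_rev}). For the second claim, we may assume $b_1 \geq R > v_2$. By (\ref{eq_foc}) and the inequality $e^y \geq ey$,
$$ v_1 \geq \frac{b_1}{p}\left(1+\frac{b_1^p}{s_1}\right) \geq \frac{b_1}{kp}\left(\frac{b_1}{v_2}\right)^p \geq \frac{e}{k}\,b_1\ln\frac{b_1}{v_2}, $$
and $b_1 \ln(b_1/v_2) \geq R\ln(R/v_2)$.
\end{proof}

For example, take two bidders with values 100 and 1. Every power earns less than 14, and every exponential earns at most 20. Taking $t=3$ shows $\rho_2 \geq \frac{9}{35}$, so some weight function that guarantees uniqueness earns more than 26.4. The supremum over all weight functions is 50.5.

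\section{Discussion}

Existence of an equilibrium does not depend on the shape of a continuous, strictly increasing weight function with $f(0)=0$. Uniqueness for all values does, and convexity of $f^{-1/2}$ is the dividing line. The weight functions that approach the bound in Theorem \ref{revunique} gain weight quickly just below $v_2$ and more slowly, in relative terms, above it. This supports the suggestion in \cite{bax15} to try weights whose steepness falls as bids rise.

Several questions remain. Theorem \ref{revunique} is shown to be tight only when the lower values are equal, and we do not know the optimum within its class for general values. Our revenue constructions use the values, so a natural next step is to optimize over convex $f^{-1/2}$ when the auctioneer knows only a range for them. The rate in Corollary \ref{rate} is asymptotic, and it does not bound the number of rounds needed to get near the equilibrium. Finally, our proofs rely on each bidder facing a known competing weight, or one with known bounds. We leave open which weight functions guarantee a unique equilibrium when bidders are uncertain about each other's values.

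\end{document}
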